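\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Logistic regression does not admit $1/b$-similar batches beyond radius $\pi$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee for \texttt{Shuffled-SARAH} depends on the Hessian similarity $\delta$ of the batches, and its batch size $b$ is chosen from the rule $\delta\sim L/\sqrt b$. We determine how small $\delta$ can be made by the best partition of a worst-case dataset, for logistic regression with features in the unit ball of $\R^d$ and $\log b\ll d\le b$. If similarity is required on all of $\R^d$, the answer is $L\sqrt{d/b}$ up to logarithms, so the rule fails for every partition. If it is required on a ball of radius $R$, the answer is $Lb^{-1/2}(d/b)^{\gamma(R)+o(1)}$, and we give a variational formula for $\gamma(R)$. There is a sharp threshold: $\gamma(R)=1/2$, as for least squares, if and only if $R\le\pi$. Beyond it, $\pi/(2R)\le\gamma(R)\le 3/R$.
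\end{abstract}

\section{Introduction}

Consider a dataset $\{(x_j,y_j)\}_{j=1}^N$ with $N=nb$, divided into batches $B_1,\dots,B_n$ of size $b$, and the problem
\begin{equation}\label{prob}
\min_{w\in\R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\qquad
f_i(w)=\frac1b\sum_{j\in B_i}\ln\big(1+e^{-y_j\ip{x_j}{w}}\big).
\end{equation}
The batches are $\delta$-similar if $\|\nabla^2f_i(w)-\nabla^2P(w)\|\le\delta/2$ for all $i$ and $w$. A common regularizer does not affect this condition. For convex, $L$-smooth, $\delta$-similar terms with a $\mu$-strongly convex average, Beznosikov and Tak\'a\v{c} \cite{BT} prove that \texttt{Shuffled-SARAH} reaches accuracy $\varepsilon$ with
\begin{equation}\label{BTbound}
O\Big(\Big[n\frac L\mu+n^2\frac\delta\mu\Big]\log\frac1\varepsilon\Big)
\end{equation}
batch gradients. They take $\delta\sim L/\sqrt b$ for random batches, which leads to $b=N^{2/3}$, and they quote $\delta\sim L/b$ for quadratic losses.

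The value of $\delta$ depends on the partition, which the user is free to choose. We ask how far \eqref{BTbound} can be improved by choosing it optimally.

\subsection{Brief Literature Review}

\paragraph{Similarity of random batches.}
The rule $\delta\sim L/\sqrt b$ is obtained in \cite{BT} from the matrix Hoeffding inequality. That inequality concerns one fixed $w$, whereas the assumption concerns all $w$. Hendrikx et al.\ \cite{HXBBM} prove a dimension-free bound of order $L(1+R)/\sqrt b$ for a random batch, uniformly on a ball of radius $R$. Their $1/b$ result for quadratics is a multiplicative comparison of regularized Hessians, and does not bound $\delta$.

Medyakov et al.\ \cite{MMCRB} remove the second term of \eqref{BTbound} by modifying the recursion. The parameter $\delta$ remains essential in distributed optimization, where the number of communication rounds scales as $\sqrt{\delta/\mu}$ \cite{AS}.

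\paragraph{Random Selection vs.\ Balanced Selection.}
Discrepancy methods select $b$ samples that represent a dataset better than random ones do. Phillips and Tai \cite{PT} reach error $\tilde O(\sqrt d/b)$ for positive definite kernels. Closest to our work, Karnin and Liberty \cite{KL} reach $O(\sqrt d/b)$ for covariance matrices, and for analytic functions of $\ip xw$, including the logistic loss, when $w$ lies in a small ball. Their proof sums a power series, and our upper bound for $R<\pi$ is essentially theirs. We know of no earlier result that gives the rate outside the radius of convergence. The role of analyticity recalls the classical theorem that only analytic functions operate on Fourier algebras \cite{HKKR}.

\begin{table}[h]
\centering\small
\caption{Similarity of batches of size $b$ for $\log b\ll d\le b$. The loss is logistic unless stated otherwise. In the last three rows the lower bound holds for every partition.}
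\label{tab}
\begin{tabular}{llll}
\toprule
Domain of $w$ & Batches & Reference & $\delta/L$\\
\midrule
one point & one random batch & \cite{BT} & $O(\sqrt{\log d/b})$\\
ball of radius $R$ & one random batch & \cite{HXBBM} & $O((1+R)/\sqrt b)$\\
$\R^d$, least squares & one selected batch & \cite{KL} & $O(\sqrt d/b)$\\
\midrule
ball, $R<\pi$; or least squares & best partition & Corollary \ref{cor} & $\Theta(\sqrt d/b)$\\
ball, $R\ge\pi$ & best partition & Corollary \ref{cor} & $b^{-1/2}(d/b)^{\gamma(R)+o(1)}$\\
$\R^d$ & best partition & Theorem \ref{th:global} & $\tilde\Theta(\sqrt{d/b})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
Our main result is a lower bound on $\delta$ over a ball that holds for every partition, together with an upper bound that has the same exponents in $b$ and $d$ (Theorem \ref{th:ball}). It shows that similarity of order $\mathrm{poly}(d)\,b^{-1+o(1)}$ can be guaranteed exactly when $R\le\pi$. We bound the exponent explicitly and find its asymptotics at the threshold (Theorem \ref{th:Gamma} and Corollary \ref{cor}).

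For the assumption as stated in \cite{BT}, on all of $\R^d$, we show that no partition improves on $L\sqrt{d/b}$ by more than logarithmic factors (Theorem \ref{th:global}). Table \ref{tab} summarizes the results.

\section{Balanced Batches}

\subsection{Balancing Hessians While Splitting}

\paragraph{An intuition.}
The Hessian of the loss of a sample $x$ does not depend on its label. It equals
\[
H_x(w)=\psi(\ip xw)\,xx^T,\qquad \psi(t)=\frac1{4\cosh^2(t/2)}.
\]
The function $\psi$ is the logistic density, and its Fourier representation is
\begin{equation}\label{fourier}
\psi(t)=\int_\R e^{\ii\xi t}\hat\psi(\xi)\,d\xi,\qquad
\hat\psi(\xi)=\frac{\xi}{2\sinh\pi\xi},\qquad
\frac{e^{-\pi|\xi|}}{2\pi}\le\hat\psi(\xi)\le(1+|\xi|)e^{-\pi|\xi|}.
\end{equation}
Informally, balancing the wave $e^{\ii\xi\ip xw}$ over $\|w\|\le R$ at rate $b^{-1/2-\gamma}$ costs a factor $e^{\Gamma(\gamma)R|\xi|}$, for a function $\Gamma$ that does not depend on the loss. The wave has weight about $e^{-\pi|\xi|}$, so the rate should be attainable when $R\,\Gamma(\gamma)<\pi$. A lower bound must also rule out cancellation between frequencies. We do this by pairing a hard configuration with its mirror image, which makes every frequency contribute with the same sign.

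\paragraph{The Algorithm.}
For points $x_1,\dots,x_m$ and $\zeta\in\R^m$, let
\[
\disc_R(\zeta)=\sup_{\|w\|\le R}\Big\|\sum_{j=1}^m\zeta_jH_{x_j}(w)\Big\|.
\]
Our upper bounds use the standard recursive splitting of discrepancy theory (see, e.g., \cite{DS}). Given $m=kb$ samples with $k\ge2$:
\begin{enumerate}
\item Set $p=\lfloor k/2\rfloor/k$. Find $z\in\{0,1\}^m$ for which $\zeta=z-p\one$ has small $|\sum_j\zeta_j|+\disc_R(\zeta)$.
\item Flip $|\sum_j\zeta_j|$ entries of $z$ so that it has exactly $pm$ ones.
\item Recurse on $\{j:z_j=1\}$ and $\{j:z_j=0\}$ until all parts have size $b$.
\end{enumerate}

\section{Theoretical Analysis}\label{theory}

We write $\|\cdot\|$ for the Euclidean and operator norms. The Schatten norm $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values.

\begin{assumption}\label{ass}
In \eqref{prob}, $n\ge2$, and $\|x_j\|\le1$ and $y_j\in\{-1,1\}$ for all $j$. In particular, one can take $L=1/4$.
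\end{assumption}

For $R\in[0,\infty]$, the best similarity that can be guaranteed under Assumption \ref{ass} is
\[
\delta_R^*=\delta_R^*(n,b,d):=\sup_{\text{datasets}}\ \min_{\text{partitions}}\ \max_{i}\ \sup_{\|w\|\le R}2\|\nabla^2f_i(w)-\nabla^2P(w)\|.
\]
The assumption of \cite{BT} is the case $R=\infty$. Their proof uses similarity only on segments between iterates, so a finite $R$ suffices for runs that stay in the ball. Least squares has Hessians $xx^T=4H_x(0)$, so it is the case $R=0$ up to a factor of $4$.

For $\gamma\in[0,\frac12]$, define $q\in[1,2]$ by $\frac1q=\frac12+\gamma$, and set
\begin{equation}\label{Gamma}
\Gamma(\gamma)=\sup\frac{\ln\|\Psi(t)\|_q}{t},\qquad
\Psi(t)=\Big[\sqrt{\alpha_j\beta_k}\,e^{\ii t\ip{x_j}{u_k}}\Big]_{j,k}.
\end{equation}
The supremum is over $t>0$, finite families $(x_j)$ and $(u_k)$ in a Euclidean unit ball of any dimension, and probability vectors $\alpha$ and $\beta$.

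\begin{theorem}\label{th:ball}
Let $0\le R<\infty$ and $\gamma\in[0,\frac12]$. There are $c,C>0$, depending only on $R$ and $\gamma$, such that the following hold for all $n\ge2$ and $b,d\ge1$.
\begin{itemize}
\item[(i)] If $R\,\Gamma(\gamma)<\pi$, then $\delta_R^*\le C\,b^{-1/2}\min\{1,d/b\}^{\gamma}$.
\item[(ii)] If $R\,\Gamma(\gamma)>\pi$ and $d\ge C\ln b$, then $\delta_R^*\ge c\,b^{-1/2}\min\{1,d/b\}^{\gamma}$.
\item[(iii)] In all cases, $\delta_R^*\ge c\,b^{-1/2}\min\{1,d/b\}^{1/2}$.
\end{itemize}
\end{theorem}

The constant $\Gamma(\gamma)$ lies between the steepest secant through the origin and the steepest tangent of one explicit function.

\begin{theorem}\label{th:Gamma}
The function $\Gamma$ is a convex increasing bijection from $[0,\frac12]$ onto $[0,1]$. With $F(\theta)=\frac1q\ln(\cos^q\theta+\sin^q\theta)$,
\[
\sup_{0<\theta\le\pi/4}\frac{F(\theta)}{\theta}\ \le\ \Gamma(\gamma)\ \le\ \sup_{0<\theta\le\pi/4}F'(\theta).
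\]
\end{theorem}

\begin{corollary}\label{cor}
For fixed $R<\pi$, and for least squares, the best similarity is $\Theta(\sqrt{\min\{b,d\}}/b)$. For $R\ge\pi$, let $\gamma(R)=\Gamma^{-1}(\pi/R)$. For every $\epsilon>0$ there are $c,C>0$, depending only on $R$ and $\epsilon$, such that
\[
\frac c{\sqrt b}\Big(\frac db\Big)^{\gamma(R)+\epsilon}\le\delta_R^*\le\frac C{\sqrt b}\Big(\frac db\Big)^{\gamma(R)-\epsilon}
\qquad\text{whenever } C\ln b\le d\le b.
\]
Moreover, $\gamma(\pi)=\frac12$, $\gamma(R)<\frac12$ for $R>\pi$, and
\[
\frac{\pi}{2R}\le\gamma(R)\le\frac3R,\qquad\qquad
\frac12-\gamma(R)=(1+o(1))\frac{\eta}{\ln(1/\eta)}\quad\text{as }\eta:=1-\frac\pi R\downarrow0 .
\]
\end{corollary}

For example, Theorem \ref{th:Gamma} gives $0.2009\le\Gamma(1/6)\le0.2271$. So the dependence on $b$ has degraded from $b^{-1}$ to $b^{-2/3}$ at a radius between $13.8$ and $15.7$. On the whole space, the gain disappears and a factor $\sqrt d$ is lost.

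\begin{theorem}\label{th:global}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$.
\begin{itemize}
\item[(i)] $\delta_\infty^*\le C\min\{1,\sqrt{d/b}\}$.
\item[(ii)] If $b\le d^K$ for an integer $K\ge1$, then $\delta_\infty^*\ge c_K\min\{1,\sqrt{d/b}\}$, where $c_K>0$ depends only on $K$.
\item[(iii)] If $2\log_2b+3\le d\le b$, then $\delta_\infty^*\ge c\sqrt{d/b}\,/\ln^2(eb/d)$.
\end{itemize}
\end{theorem}

All proofs are in Appendix \ref{proofs}. On our hard datasets the lower bounds hold for every subset of $b$ samples. They therefore also apply when only one batch has to be similar to $P$, as in statistical preconditioning.

\paragraph{Optimal choice of $b$.}
The first term of \eqref{BTbound} dominates exactly when $n\delta=O(L)$. Let $\log N\ll d\le N^{2/3}$. With the best partition, the batch size that is necessary and sufficient for this is
\[
d^{1/4}N^{1/2}\quad(R<\pi),\qquad
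\big(Nd^{\gamma(R)}\big)^{\frac{2}{3+2\gamma(R)}}\quad(\pi\le R<\infty),\qquad
d^{1/3}N^{2/3}\quad(R=\infty).
\]
These hold up to constant, $N^{o(1)}$ and logarithmic factors, respectively. Thus $b=N^{2/3}$ can be improved polynomially on a fixed ball when $d$ is small, but it is too small for the global assumption. For least squares, the rule $\delta\sim L/b$ needs an extra factor $\sqrt{\min\{b,d\}}$ even with the best partition.

\paragraph{What is not settled.}
Our lower bounds concern $\delta$, and hence what \eqref{BTbound} and other similarity-based guarantees can certify. They are not oracle lower bounds. Our upper bounds prove that good partitions exist, with no claim about the cost of finding them. We have no closed form for $\Gamma$ on $(0,\frac12)$, and for $R>\pi$ we do not determine the rate when $d\ll\log b$.

\appendix
\section{Proofs for Section \ref{theory}}\label{proofs}

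The constants $c,C>0$ may change from line to line, but never depend on $n$, $b$, $d$ or $m$. The symbol $\circ$ denotes the entrywise product. We use three published results.

\begin{fact}[Gram--Schmidt walk \cite{BDGL}]\label{f:gs}
Let $\Sigma\succ0$ be a real $m\times m$ matrix with $\Sigma_{jj}\le1$, and let $p\in[0,1]$. There is a random $z\in\{0,1\}^m$ such that $\zeta=z-p\one$ satisfies $\E e^{\ip\kappa\zeta}\le\exp(20\,\kappa^T\Sigma^{-1}\kappa)$ for all $\kappa\in\R^m$.
\end{fact}
This is the subgaussian bound of \cite{BDGL}, applied to vectors $v_j$ with Gram matrix $\Sigma$ and to the initial coloring $(2p-1)\one$. Indeed, $\kappa_j=\ip{v_j}\theta$ for some $\theta$ with $\|\theta\|^2=\kappa^T\Sigma^{-1}\kappa$.

\begin{fact}[Restricted invertibility \cite{SS}]\label{f:ri}
If $v_1,\dots,v_Q\in\R^r$ and $\sum_jv_jv_j^T=I$, then there is a set $\mathcal C$ of $\max\{1,\lfloor r/4\rfloor\}$ indices such that $\|\sum_{j\in\mathcal C}\zeta_jv_j\|^2\ge\frac r{4Q}\|\zeta\|^2$ for all $\zeta\in\R^{\mathcal C}$.
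\end{fact}
For $r<4$, take the longest vector.

\begin{fact}[Dudley's bound for VC classes; see {\cite[Section 8.3]{V}}]\label{f:vc}
Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with $|\zeta_j|\le1$. If a family $\mathcal S$ of subsets of $[m]$ has VC dimension at most $V\ge1$, then $\E\max_{S\in\mathcal S}|\sum_{j\in S}\zeta_j|\le C\sqrt{Vm}$.
\end{fact}

The first two lemmas reduce $\delta_R^*$ to $\disc_R$.

\begin{lemma}\label{l:split}
Let $\gamma\in[0,\frac12]$. Suppose that for every $m$, every $m$ points in the unit ball of $\R^d$ and every $p\in[0,1]$, some $\zeta\in\{0,1\}^m-p\one$ satisfies $|\sum_j\zeta_j|+\disc_R(\zeta)\le Am^{1/2-\gamma}$. Then $\delta_R^*\le34Ab^{-1/2-\gamma}$.
\end{lemma}
\begin{proof}
Run the algorithm of Section 2. Each flip changes $\disc_R$ by at most $1/4$, so after step 2 we still have $\disc_R(\zeta)\le Am^{1/2-\gamma}$. The average Hessians of the two parts differ from that of their parent by
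\[
\frac1{pm}\sum_j\zeta_jH_{x_j}(w)\qquad\text{and}\qquad-\frac1{(1-p)m}\sum_j\zeta_jH_{x_j}(w).
\]
Since $p\in[\frac13,\frac12]$, both have norm at most $3Am^{-1/2-\gamma}$. On the path from the dataset to a batch, each size is at most $2/3$ of the previous one and at least $b$. The errors therefore sum to at most $3Ab^{-1/2-\gamma}\sum_{s\ge0}(2/3)^{s/2}\le17Ab^{-1/2-\gamma}$.
\end{proof}

Call a real vector $\zeta$ \emph{separated} if $|\zeta_j|\ge1/3$ for all $j$.

\begin{lemma}\label{l:force}
For any $m\le b$ points in the unit ball of $\R^d$, we have $\delta_R^*\ge\frac2b\inf\{\disc_R(\zeta):\zeta\text{ separated}\}$.
\end{lemma}
\begin{proof}
Take $\lfloor n/2\rfloor$ copies of each point, and fill the dataset with zero vectors. If the batch $B_i$ contains $z_j$ copies of the $j$th point, then
\[
\nabla^2f_i(w)-\nabla^2P(w)=\frac1b\sum_j\Big(z_j-\frac{\lfloor n/2\rfloor}n\Big)H_{x_j}(w).
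\]
The $z_j$ are integers and $\lfloor n/2\rfloor/n\in[\frac13,\frac12]$, so the coefficient vector is separated.
\end{proof}

The next two lemmas adapt the relation between discrepancy and weighted trace norms from \cite{NT,MNT}.

\begin{lemma}\label{l:ell}
Let $\mathcal G$ be a compact convex set of real positive semidefinite $m\times m$ matrices, and let $A>0$. Suppose that $\tr\big[(\Lambda^{1/2}G\Lambda^{1/2})^{1/2}\big]\le A$ for all $G\in\mathcal G$ and all diagonal $\Lambda\succeq0$ of trace one. Then there is $\Sigma\succ0$ with $\Sigma_{jj}\le1$ and $\tr(\Sigma^{-1}G)\le9A^2$ for all $G\in\mathcal G$.
\end{lemma}
\begin{proof}
For $\Lambda,G\succ0$, the choice $\Sigma=\Lambda^{-1/2}(\Lambda^{1/2}G\Lambda^{1/2})^{1/2}\Lambda^{-1/2}$ gives
\[
\inf_{\Sigma\succ0}\big\{\tr(\Lambda\Sigma)+\tr(G\Sigma^{-1})\big\}\le2\tr\big[(\Lambda^{1/2}G\Lambda^{1/2})^{1/2}\big].
\]
Adding $\epsilon I$ to both matrices and letting $\epsilon\to0$ extends this to the singular case. The expression in braces is convex in $\Sigma$ and affine in $(\Lambda,G)$, which ranges over a compact convex set. By Sion's minimax theorem, some $\Sigma_0\succ0$ satisfies $\max_j(\Sigma_0)_{jj}+\max_G\tr(G\Sigma_0^{-1})\le3A$. Take $\Sigma=\Sigma_0/(3A)$.
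\end{proof}

\begin{lemma}\label{l:rows}
Let $K$ be a real $Q\times Q$ matrix, and let $s_r>0$ be the $r$th largest singular value of $K/Q$. There is a set $\mathcal C$ of at most $r$ rows such that every separated $\zeta\in\R^{\mathcal C}$ satisfies
\[
\frac1Q\sum_{k=1}^Q\Big(\sum_{j\in\mathcal C}\zeta_jK_{jk}\Big)^2\ge\Big(\frac{rs_r}{16}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Let $K_j\in\R^Q$ be the rows of $K$. The matrix $Q^{-2}\sum_jK_jK_j^T$ has $r$ eigenvalues that are at least $s_r^2$. Hence there is a contraction $T:\R^Q\to\R^r$ for which the vectors $v_j=TK_j/(Qs_r)$ satisfy $\sum_jv_jv_j^T=I$. Fact \ref{f:ri} gives a set with $r/7\le|\mathcal C|\le r$ and
\[
\frac1Q\Big\|\sum_{j\in\mathcal C}\zeta_jK_j\Big\|^2\ge Qs_r^2\cdot\frac r{4Q}\|\zeta\|^2\ge\frac{r^2s_r^2}{4\cdot7\cdot9}.\qedhere
\]
\end{proof}

The last lemma balances all waves at once. The passage to a supremum uses Gaussian smoothing and the variational formula for relative entropy, as in \cite{Z}.

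\begin{lemma}\label{l:wave}
Let $\gamma\in[0,\frac12]$ and $p\in[0,1]$, and let $x_1,\dots,x_m$ lie in the unit ball of $\R^d$. There is a random $\zeta\in\{0,1\}^m-p\one$ such that $\E|\sum_j\zeta_j|\le C$ and, for every integer $l\ge1$, the variable
\[
Z_l:=\sup_{\|w\|\le l,\ \|v\|\le1}\Big|\sum_j\zeta_j\cos(\ip{x_j}w)\ip{x_j}v^2\Big|
\]
satisfies $\E Z_l\le Cl^2e^{\Gamma(\gamma)l}d^\gamma m^{1/2-\gamma}$. Here $C$ is absolute.
\end{lemma}
\begin{proof}
\emph{Step 1: two maps.} For vectors $v_k$ in the unit ball and any complex matrix $\Psi$ with $m$ rows,
\begin{equation}\label{maps}
\big\|[\Psi_{jk}\ip{x_j}{v_k}]_{j,k}\big\|_q\le\|\Psi\|_q,\qquad
\big\|[\Psi_{jk}(x_j)_a]_{j,(k,a)}\big\|_q\le d^\gamma\|\Psi\|_q .
\end{equation}
For $q=2$ both are immediate. For $q=1$ it suffices to treat $\Psi$ of rank one and norm one. The first image is then a product of two matrices of Frobenius norm at most one. The second has rank at most $d$ and Frobenius norm at most one. Riesz--Thorin interpolation for Schatten norms gives the remaining $q$.

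For $G=\Psi\Psi^*$, write $\nu(G)=\|\Psi\|_q=\|G^{1/2}\|_q$. Concatenating factors shows that $\nu(G+G')\le\nu(G)+\nu(G')$. Put $\varrho=d^{-\gamma}$ and $Y=\varrho^2[\ip{x_j}{x_{j'}}]_{j,j'}$. The second inequality in \eqref{maps} says that
\begin{equation}\label{nuY}
\nu(Y\circ G)\le\nu(G).
\end{equation}

\emph{Step 2: smoothing.} For $\vartheta=(\vartheta_0,\vartheta_1,\vartheta_2)\in\R^{3d}$, define $\kappa(\vartheta)\in\mathbb C^m$ by
\[
\kappa(\vartheta)_j=e^{\ii\ip{x_j}{\vartheta_0}+\varrho^2\|x_j\|^2/2}\ip{x_j}{\vartheta_1}\ip{x_j}{\vartheta_2}.
\]
Let $\Pi_{w,v}$ be the Gaussian law with mean $(w,v,v)$ and covariance $\varrho^2I$. Under this law, $\kappa_j$ has mean $e^{\ii\ip{x_j}w}\ip{x_j}v^2$, and the matrix $G(w,v)=\int\kappa\kappa^*d\Pi_{w,v}$ has entries
\[
G(w,v)_{jj'}=e^{Y_{jj'}}\,e^{\ii\ip{x_j-x_{j'}}w}\big(\ip{x_j}v\ip{x_{j'}}v+Y_{jj'}\big)^2 .
\]
Let $G=\sum_k\beta_kG(w_k,v_k)$ be a convex combination with $\|w_k\|\le l$ and $\|v_k\|\le1$. Let $\Lambda=\diag(\alpha)$ for a probability vector $\alpha$. Then
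\[
\Lambda^{1/2}G\Lambda^{1/2}=\sum_{s\ge0}\frac{Y^{\circ s}}{s!}\circ\big(G_2+2Y\circ G_1+Y^{\circ2}\circ G_0\big),
\]
where $G_r=\Psi_r\Psi_r^*$ and $(\Psi_r)_{jk}=\sqrt{\alpha_j\beta_k}\,e^{\ii\ip{x_j}{w_k}}\ip{x_j}{v_k}^r$. By \eqref{Gamma} and \eqref{maps}, $\nu(G_r)\le e^{\Gamma(\gamma)l}$. By \eqref{nuY},
\[
\nu(\Lambda^{1/2}G\Lambda^{1/2})\le(2+\sqrt2)\sum_{s\ge0}\frac{e^{\Gamma(\gamma)l}}{\sqrt{s!}}\le12e^{\Gamma(\gamma)l}.
\]
H\"older's inequality now gives $\tr[(\Lambda^{1/2}G\Lambda^{1/2})^{1/2}]\le A_l:=12e^{\Gamma(\gamma)l}m^{1/2-\gamma}$.

\emph{Step 3: rounding.} Note that $\re G(w,v)=\frac12(G(w,v)+G(-w,v))$. So Lemma \ref{l:ell} applies, with $A=A_l$, to the convex hull of $\{\re G(w,v):\|w\|\le l,\|v\|\le1\}$. Call the resulting matrix $\Sigma_l$, and set
\[
\Sigma=\tfrac12\one\one^T+\sum_{l\ge1}\frac{\Sigma_l}{4l^2}.
\]
Its diagonal entries are at most $\frac12+\frac{\pi^2}{24}<1$. Draw $\zeta$ from Fact \ref{f:gs}. Since $\one^T\Sigma^{-1}\one\le2$, we have $\E|\sum_j\zeta_j|\le C$. Put $V(\vartheta)=(\re\kappa)^T\Sigma^{-1}\re\kappa$. Since $\Sigma^{-1}\preceq4l^2\Sigma_l^{-1}$, for $\|w\|\le l$ and $\|v\|\le1$ we get
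\[
\int V\,d\Pi_{w,v}\le\tr\big(\Sigma^{-1}\re G(w,v)\big)\le36l^2A_l^2 .
\]

\emph{Step 4: the supremum.} For $\lambda>0$, let
\[
W=\sum_{\pm}\int\exp\big(\pm\lambda\ip{\re\kappa}\zeta-20\lambda^2V\big)\,d\Pi_{0,0}.
\]
Fact \ref{f:gs} gives $\E W\le2$. Apply the inequality $\int g\,d\Pi_{w,v}\le\mathrm{KL}(\Pi_{w,v}\|\Pi_{0,0})+\ln\int e^g\,d\Pi_{0,0}$ to each of the two exponents. The relative entropy is at most $(l^2+2)d^{2\gamma}/2$, so
\[
\lambda Z_l\le720\lambda^2l^2A_l^2+\tfrac12(l^2+2)d^{2\gamma}+\ln W .
\]
Take expectations, use $\E\ln W\le\ln2$, and choose $\lambda=d^\gamma/A_l$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ball}(i)}]
Take $\zeta$ from Lemma \ref{l:wave}. By \eqref{fourier} and the evenness of $\hat\psi$,
\[
\disc_R(\zeta)\le\int\hat\psi(\xi)\,Z_{\lfloor R|\xi|\rfloor+1}\,d\xi .
\]
Since $R\,\Gamma(\gamma)<\pi$, the expectation of this integral is at most $Cd^\gamma m^{1/2-\gamma}$. Lemma \ref{l:split} gives $\delta_R^*\le Cb^{-1/2}(d/b)^\gamma$. Also $\Gamma(0)=0$, because $\|\Psi(t)\|_2=1$. So the same argument with $\gamma=0$ gives $\delta_R^*\le Cb^{-1/2}$, which covers $d>b$.
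\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ball}(iii)}]
For $d\ge2$, take $m=\min\{b,d-1\}$ and $x_j=(e_0+e_j)/\sqrt2$. The $(e_j,e_0)$ entry of $\sum_{j'}\zeta_{j'}H_{x_{j'}}(0)$ is $\zeta_j/8$. Hence $\disc_0(\zeta)\ge\sqrt m/24$ for separated $\zeta$. For $d=1$, take the single point $x_1=1$. Lemma \ref{l:force} gives the claim with an absolute constant, for every $R\in[0,\infty]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ball}(ii)}]
If $b/d$ is at most a constant, part (iii) gives the claim. So we may assume that $b/d$ exceeds a large constant depending on $R$ and $\gamma$.

\emph{Step 1: a seed.} Since $R\,\Gamma(\gamma)>\pi$, there are $R'\in(0,R)$, $t>0$ and a configuration in \eqref{Gamma}, in some dimension $d_0$, with
\[
\epsilon:=\ln\|\Psi(t)\|_q-\pi t/R'>0 .
\]
By continuity we may take the weights to be rational. Repeating a point and dividing its weight among the copies preserves the nonzero singular values. So we may assume that $\Psi(\tau)=\frac1p[e^{\ii\tau\ip{x_j}{u_k}}]_{j,k\in[p]}$ for an integer $p$. This seed depends only on $R$ and $\gamma$.

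Let $\sigma_a$ be the nonzero singular values of $\Psi(t)$, with left and right singular vectors $\phi_a$ and $\chi_a$. There are at least two of them, because $\|\Psi(t)\|_q>1=\|\Psi(t)\|_2$. Put $\omega_a(\tau)=\phi_a^*\Psi(\tau)\chi_a$. Then $\omega_a(t)=\sigma_a$ and $|\omega_a'(\tau)|\le\|\Psi'(\tau)\|_2\le1$. The probability vector $\rho_a=\sigma_a^q/\|\Psi(t)\|_q^q$ has entropy $h=-\sum_a\rho_a\ln\rho_a>0$, and
\begin{equation}\label{gibbs}
\sum_a\rho_a\ln\sigma_a=\ln\|\Psi(t)\|_q-h/q .
\end{equation}

For a large integer $D$, choose integers $k_a\ge0$ with $\sum_ak_a=D$ and $|k_a-\rho_aD|\le1$. Let $M$ be the number of words of length $D$ that contain each letter $a$ exactly $k_a$ times. Stirling's formula gives $D^{-C_1}e^{hD}\le M\le C_1e^{hD}$ for a constant $C_1\ge1$. Take the largest $D$ with $C_1^2e^{2hD}\le b/d$. Then $D\le C\ln b$ and
\begin{equation}\label{sizeM}
cD^{-2C_1}\,b/d\le M^2\le b/d .
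\end{equation}

\emph{Step 2: a mirrored tensor power.} For $\mathbf j,\mathbf k\in[p]^{2D}$, define the vectors
\[
X_{\mathbf j}=\frac{(x_{j_1},\dots,x_{j_{2D}})}{\sqrt{2D}},\qquad
U_{\mathbf k}=\frac{(u_{k_1},\dots,u_{k_D},-u_{k_{D+1}},\dots,-u_{k_{2D}})}{\sqrt{2D}},
\]
where $j_1,j_2,\dots$ and $k_1,k_2,\dots$ in this display are the coordinates of $\mathbf j$ and $\mathbf k$. Both vectors lie in the unit ball. Let $K_{\mathbf{jk}}=\psi(R'\ip{X_{\mathbf j}}{U_{\mathbf k}})$ and $Q=p^{2D}$. By \eqref{fourier},
\[
\frac KQ=\int\hat\psi(\xi)\ \Psi(\tau)^{\otimes D}\otimes\overline{\Psi(\tau)}^{\otimes D}\,d\xi,\qquad\tau=\frac{\xi R'}{2D}.
\]
For a word $I$, let $\phi_I$ and $\chi_I$ be the tensor products of the corresponding singular vectors. As $I$ and $I'$ range over our $M$ words, $\phi_I\otimes\overline{\phi_{I'}}$ and $\chi_I\otimes\overline{\chi_{I'}}$ form two orthonormal systems of size $M^2$, and
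\[
(\phi_I\otimes\overline{\phi_{I'}})^*\,\frac KQ\,(\chi_I\otimes\overline{\chi_{I'}})=\int\hat\psi(\xi)\prod_a|\omega_a(\tau)|^{2k_a}\,d\xi=:\lambda .
\]
The integrand is nonnegative, so we may restrict it to $\xi\in[2Dt/R',\,2Dt/R'+1]$. There $|\omega_a(\tau)|\ge\sigma_a-R'/(2D)$, and hence $|\omega_a(\tau)|^{2k_a}\ge c\,\sigma_a^{2\rho_aD}$ for large $D$. By \eqref{fourier} and \eqref{gibbs},
\[
\lambda\ge c\exp\Big(2D\Big[-\frac{\pi t}{R'}+\ln\|\Psi(t)\|_q-\frac hq\Big]\Big)\ge c\,e^{2\epsilon D}(b/d)^{-1/q}.
\]
Let $s_1\ge s_2\ge\dots$ be the singular values of $K/Q$. Ky Fan's maximum principle gives $\sum_{r\le M^2}s_r\ge M^2\lambda$. Comparing with the harmonic series and using \eqref{sizeM}, we find $r\le M^2$ with
\[
rs_r\ge\frac{M^2\lambda}{1+\ln M^2}\ge c\,\frac{e^{2\epsilon D}}{D^{2C_1+1}}\Big(\frac bd\Big)^{1-1/q}\ge c\Big(\frac bd\Big)^{1/2-\gamma}.
\]
Let $\mathcal C$ be the set of rows given by Lemma \ref{l:rows}. Then $|\mathcal C|\le b/d$.

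\emph{Step 3: the dataset.} Let $J=\lfloor d/2\rfloor$ and $\varsigma^2=\frac12(1-R'^2/R^2)$. With new coordinates $e_0,\dots,e_J$, consider the points
\[
x_{g,\mathbf j}=\Big(\frac{R'}RX_{\mathbf j},\ \varsigma e_0+\varsigma e_g\Big),\qquad g\in[J],\ \mathbf j\in\mathcal C .
\]
They lie in the unit ball, and there are at most $b$ of them. Their dimension $2Dd_0+J+1$ is at most $d$, because $d\ge C\ln b$.

At $w=(RU_{\mathbf k},0)$, the $(e_g,e_0)$ entry of the matrix defining $\disc_R(\zeta)$ equals $\varsigma^2\sum_{\mathbf j\in\mathcal C}\zeta_{g,\mathbf j}K_{\mathbf{jk}}$. The operator norm is at least the norm of the column $e_0$. Averaging over $\mathbf k$ and applying Lemma \ref{l:rows} for each $g$, we obtain for every separated $\zeta$
\[
\disc_R(\zeta)\ge\varsigma^2\sqrt J\,\frac{rs_r}{16}\ge c\sqrt d\,\Big(\frac bd\Big)^{1/2-\gamma}.
\]
Lemma \ref{l:force} now gives $\delta_R^*\ge cb^{-1/2}(d/b)^\gamma$.
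\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:Gamma}}]
Take both families to be $\{-1,1\}\subset\R$ with uniform weights. Then $\Psi(\theta)$ has singular values $\cos\theta$ and $\sin\theta$, which proves the lower bound.

The upper bound is a Schatten-norm version of the computation of entangling rates in \cite{DVCLP,CLVV}. With $r=\tan\theta$, we have $F'(\theta)=(r^{q-1}-r)/(1+r^q)$. Put $c_q=\sup F'\le1$, and suppose first that $q>1$. By homogeneity,
\begin{equation}\label{two}
|s^{q-1}s'-s'^{\,q-1}s|\le c_q(s^q+s'^{\,q})\qquad\text{for all }s,s'\ge0 .
\end{equation}
Make $\Psi$ square by adding points of weight zero. Let $X_l$ and $U_l$ be the diagonal matrices of the $l$th coordinates of the $x_j$ and the $u_k$. Then
\[
\Psi'=\ii\sum_lX_l\Psi U_l,\qquad \sum_lX_l^2\preceq I,\qquad\sum_lU_l^2\preceq I .
\]
Take a singular value decomposition $\Psi=V\diag(\sigma)W^*$. The function $\|\cdot\|_q^q$ is differentiable, with gradient $qV\diag(\sigma^{q-1})W^*$ at $\Psi$. Therefore
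\[
\frac d{dt}\|\Psi\|_q^q=q\sum_{a,a'}\sigma_a^{q-1}\sigma_{a'}T_{aa'},\qquad
T_{aa'}=\re\Big(\ii\sum_l(V^*X_lV)_{aa'}(W^*U_lW)_{a'a}\Big).
\]
The matrices $V^*X_lV$ and $W^*U_lW$ are Hermitian, so $T_{a'a}=-T_{aa'}$. By Cauchy--Schwarz, $\sum_{a'}|T_{aa'}|\le1$. Antisymmetrizing and using \eqref{two}, we get
\[
\frac d{dt}\|\Psi\|_q^q\le\frac{qc_q}2\sum_{a,a'}(\sigma_a^q+\sigma_{a'}^q)|T_{aa'}|\le qc_q\|\Psi\|_q^q .
\]
Since $\|\Psi(0)\|_q=1$, it follows that $\|\Psi(t)\|_q\le e^{c_qt}$. Letting $q\downarrow1$ gives $\|\Psi(t)\|_1\le e^t$. For $q=1$, both $F'(\theta)$ and $F(\theta)/\theta$ tend to $1$ as $\theta\to0$. So the upper bound holds there too, and $\Gamma(\frac12)=1$.

For a fixed matrix, $\ln\|\Psi\|_q$ is convex and continuous in $1/q$. Hence $\Gamma$ is finite, convex and lower semicontinuous on $[0,\frac12]$, and so it is continuous. Finally, $\Gamma(0)=0$, and the lower bound shows that $\Gamma(\gamma)>0$ for $\gamma>0$. By convexity, $\Gamma$ is strictly increasing.
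\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
For $R<\pi$, apply Theorem \ref{th:ball}(i) with $\gamma=\frac12$, and Theorem \ref{th:ball}(iii). For $R\ge\pi$, apply part (i) with $\gamma=\max\{0,\gamma(R)-\epsilon\}$. For the lower bound, apply part (ii) with $\gamma=\gamma(R)+\epsilon$ if this is below $\frac12$, and part (iii) otherwise.

Convexity gives $\Gamma(\gamma)\le2\gamma$, so $\gamma(R)\ge\pi/(2R)$. By Jensen's inequality, $F(\theta)$ is at least $\gamma$ times the entropy of $(\cos^2\theta,\sin^2\theta)$. At $\theta=\pi/6$ this entropy exceeds $0.56$. Hence $\Gamma(\gamma)\ge3.36\gamma/\pi\ge\pi\gamma/3$, and so $\gamma(R)\le3/R$.

Now let $a=q-1$ be small. With $r=\tan\theta\in[\theta,2\theta]$, we have
\[
\theta^a-4\theta\le r^a-2r\le F'(\theta)\le r^a-r\le(1-a)a^{a/(1-a)}\le a^a .
\]
Integrating the lower bound over $[0,a]$ gives $F(a)/a\ge a^a-3a$. By Theorem \ref{th:Gamma}, $\eta=1-\Gamma(\gamma)=(1+o(1))\,a\ln(1/a)$. Since $\frac12-\gamma=a/(1+a)$, the last claim follows.
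\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:global}}]
\emph{Part (i).} Trivially $\delta_\infty^*\le\frac12$. For $\|x\|,\|v\|\le1$,
\[
4\psi(\ip xw)\ip xv^2=\int_0^1\!\!\int_0^1\mathbf 1\big[4\psi(\ip xw)>s,\ \ip xv^2>s'\big]\,ds\,ds' .
\]
Each set in the integrand is the intersection of a slab with the complement of a slab. Such sets have VC dimension $O(d)$. Take independent $z_j\sim\mathrm{Bernoulli}(p)$. Fact \ref{f:vc} gives $\E\disc_\infty(\zeta)\le C\sqrt{dm}$, and also $\E|\sum_j\zeta_j|\le\sqrt m$. Apply Lemma \ref{l:split} with $\gamma=0$.

\emph{A construction for (ii) and (iii).} Let $J,k,r\ge1$ be integers with $1+Jkr\le d$ and $Jr^k\le b$. Use the unit vectors
\[
x_{g,a}=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt k}\sum_{l=1}^ke_{g,l,a_l}\Big),\qquad g\in[J],\ a\in[r]^k .
\]
For separated $\zeta$, let
\[
T_g=\max_{s_1,\dots,s_k:[r]\to\{\pm1\}}\Big|\sum_a\zeta_{g,a}\prod_{l}s_l(a_l)\Big| .
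\]
We claim that
\begin{equation}\label{level}
\disc_\infty(\zeta)\ge\frac1{16(k+1)}\sum_gT_g .
\end{equation}
Fix maximizing signs for the group $g$, and let $t(a)=\#\{l:s_l(a_l)=-1\}$. The product of the signs is $(-1)^{t(a)}$. So for some $t_g\in\{0,\dots,k\}$, the sum $S_g=\sum_{a:\,t(a)=t_g}\zeta_{g,a}$ has $|S_g|\ge T_g/(k+1)$. Keep either the groups with $S_g>0$ or those with $S_g<0$, whichever carry at least half of $\sum_g|S_g|$.

Set $w_0=0$. On kept groups, set $w_{g,l,c}=\mathbf 1[s_l(c)=-1]-t_g/k$. On the other groups, set $w_{g,l,c}=1$. Then $\ip{x_{g,a}}w=0$ exactly when $g$ is kept and $t(a)=t_g$. As $\tau\to\infty$, the $(e_0,e_0)$ entry of $\sum_{g,a}\zeta_{g,a}H_{x_{g,a}}(\tau w)$ tends to $\frac18\sum_{g\text{ kept}}S_g$. This proves \eqref{level}.

We have two bounds on $T_g$:
\begin{equation}\label{Tg}
T_g\ge\tfrac13r^{k/2},\qquad T_g\ge\tfrac13\,2^{-(k-1)/2}\,r^{(k+1)/2}.
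\end{equation}
The first is the second moment under uniformly random signs. For the second, which is the classical argument behind \cite{BH}, draw $s_2,\dots,s_k$ at random, choose each $s_1(a_1)$ optimally, and apply Khinchin's inequality $k-1$ times.

\emph{Part (ii).} Since $\delta_\infty^*$ is nondecreasing in $d$, we may assume that $d\le b$. If $d$ is bounded in terms of $K$, then so is $b$, and the proof of Theorem \ref{th:ball}(iii) suffices. Otherwise take
\[
k=K+1,\qquad r=\lfloor(b/d)^{1/K}\rfloor,\qquad J=\lfloor(d-1)/(kr)\rfloor .
\]
Then $r\le d^{1-1/K}$, so $J\ge1$ and $Jr\ge(d-1)/(2k)$. Also $Jr^k\le d\,r^K\le b$. By \eqref{level} and the second bound in \eqref{Tg}, $\disc_\infty(\zeta)\ge c_K\,Jr\cdot r^{K/2}\ge c_K\sqrt{bd}$. Apply Lemma \ref{l:force}.

\emph{Part (iii).} Take $r=2$, $k=\lfloor\log_2(b/d)\rfloor+1$ and $J=\lfloor(d-1)/(2k)\rfloor\ge1$. Then $J2^k\le b$. By \eqref{level} and the first bound in \eqref{Tg}, $\disc_\infty(\zeta)\ge c\sqrt{bd}/k^2$. Apply Lemma \ref{l:force}.
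\end{proof}

\end{document}
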